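# The Capacity of a Dynamic Synapse with Brief Postsynaptic Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Shannon capacity of Manwani and Koch's model of a cortical synapse, without spontaneous release but with the history dependence that they left out. Release may follow any mechanism that is Lipschitz in the interspike intervals and forgets its past. Any spike train obeying a mean rate $\lambda$ and a refractory period (possibly zero) may be used. We work in the limit of a brief EPSP of duration $t_s$, where $L=\log(1/\lambda t_s)$ is large, and allow any signal-to-noise ratio $1\le S\le e^{L^2}$. We prove that the capacity equals the value of an optimization over deterministic spike trains, up to an error $O(\log L)$ whose order cannot be improved. We solve this optimization for Tsodyks–Markram depression alone and for facilitation alone. For a purely depressing synapse with a positive refractory period and $S\ge L^4$, we find the capacity up to a bounded error and show that near-optimal codes must fire almost periodically.

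## 1 Introduction

Information theory can say what each biophysical stage of a neuron permits, whatever code the neuron uses. Manwani and Koch (1998, 2001) began such an analysis for the synapse. They modeled it by unreliable vesicle release, random quantal size, a fast EPSP and Gaussian noise. They derived lower bounds on its capacity under two coding paradigms, signal estimation and signal detection. The capacity itself was left open, and depletion and facilitation were set aside.

Later studies of dynamic synapses computed information for prescribed input ensembles (Fuhrmann et al., 2002; Rosenbaum et al., 2012; Salmasi et al., 2019) or optimized the spiking probability in a binary model (Ramezani and Akan, 2018). Veletić et al. (2016) gave upper bounds through a Poisson channel model. We know of no matching bounds over all spike trains for a synapse with plasticity and postsynaptic noise.

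Here we obtain such bounds when the EPSP is brief compared with the mean interspike interval and the time scales of plasticity. The firing rate is held fixed, so the synapse need not recover between spikes. Two time scales then separate. The coarse pattern of the train controls the state of the synapse, while small displacements of the spikes carry the message. Theorem 1 shows that this division of labor is optimal up to $O(\log L)$. Theorem 2 finds the best pattern under depression alone or facilitation alone. Theorem 3 finds the next term of the capacity under depression at high SNR, given a positive refractory period.

Several ingredients are classical. Timing codes go back to MacKay and McCulloch (1952), and pulse-position signaling is known to be efficient when pulses are costly (Verdú, 1990). Our upper bound combines the duality method (Lapidoth and Moser, 2003) with two-part descriptions (Barron and Cover, 1991). Our lower bound uses mismatched decoding (Merhav et al., 1994). The closest sharp result concerns a memoryless Gaussian channel with nonnegative inputs (Lapidoth et al., 2009; Li, 2023), which has no random release, hidden state or overlapping pulses.

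## 2 The Synaptic Channel

A spike train $x=(t_1\le\dots\le t_N)$ in $[0,T]$ is *admissible* if $N\le\lambda T$ and every interval $d_i=t_{i+1}-t_i$ is at least the refractory period $\Delta$. We assume $0\le\Delta<1/\lambda$. A *burst* is a maximal set of coincident spikes, so bursts are single spikes when $\Delta>0$.

The synapse starts at rest, and spike $i$ releases $K_i\in\{0,\dots,n\}$ vesicles. The law of $(K_1,\dots,K_i)$ depends only on $d_1,\dots,d_{i-1}$. We make two assumptions on it.

- **(P1)** For two trains with equally many spikes, the counts can be coupled so that $\mathbb E\sum|K_i-K_i'|\le\kappa\sum|d_i-d_i'|$, with $\kappa$ a constant.
- **(P2)** After a silence of length at least $s$, the conditional law of all later counts, given the earlier ones, is within $\varepsilon(s)$ in total variation of their law from rest. Here $\varepsilon(s)\to0$ as $s\to\infty$.

The main example is the stochastic form of the Tsodyks–Markram model (Tsodyks and Markram, 1997; Markram et al., 1998). It has $n$ independent sites, and we write $q=1-p$ with $0<p<1$. A full site releases at spike $i$ with probability $u_i=p+qz_i$, where $z_1=0$ and $z_{i+1}=u_ie^{-d_i/\tau_f}$ (*facilitation*). An emptied site refills at rate $1/\tau_d$ (*depression*). Either effect can be switched off, by setting $u_i=p$ or by keeping the sites full. With both off we have the *static* synapse of Manwani and Koch.

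To check (P1), drive two copies with the same uniform random numbers for each release attempt and for refilling in each interval. The recursion for $z_i$ contracts by the factor $q$. Hence the expected number of attempts and refills on which the copies disagree is $O(\sum|d_i-d_i'|)$. Each disagreement causes at most two discrepant releases, because the next common attempt or refill puts the site in the same state in both copies. The same coupling gives (P2) with $\varepsilon(s)=n(e^{-s/\tau_d}+e^{-s/\tau_f}/p)$.

Successive vesicles have sizes $a_1,a_2,\dots$. These *quanta* are independent Gamma variables with mean 1 and $CV_a\le1$, independent of the counts. Let $A_i$ be the sum of the $K_i$ quanta of spike $i$. The postsynaptic voltage is

$$v=F+\xi,\qquad F=\sqrt S\sum_iA_ih_{t_i},\qquad h(t)=2t_s^{-3/2}\,t\,e^{-t/t_s}\,\mathbf 1_{t\ge0},$$

where $h_u(t)=h(t-u)$ and $\xi$ is unit white Gaussian noise. Since $\|h\|=1$, the number $S$ is the SNR of a mean quantum.

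The *capacity* $C$ is the supremum of the rates, in nats per unit time, at which codes of admissible trains achieve vanishing average error without feedback. Put

$$L=\log\frac1{\lambda t_s},\qquad \Lambda=L+\tfrac12\log S.$$

**Throughout, the release mechanism, $CV_a$, $\lambda$ and $\Delta$ are fixed, $L$ is sufficiently large, and $1\le S\le e^{L^2}$.** Constants in $O(\cdot)$ depend only on the fixed quantities. Terms written $o(T)$ refer to $T\to\infty$ at fixed $L$ and $S$.

With $Z$ standard normal and $B=a_1+\dots+a_K$, define

$$\varphi(y)=\mathbb E\min\left(\tfrac y2+\sqrt y\,Z,\ L\right),\qquad g(K)=\mathbb E\left[\varphi(SB^2)+\tfrac12\log(1+SB^2)\right].$$

The first term of $g$ accounts for finding an EPSP among $e^L$ positions, and the second for timing it within its own width. Let $\bar K_j$ be the total count of burst $j$, and set

$$W(x)=\mathbb E\sum_jg(\bar K_j),\qquad V=\limsup_{T\to\infty}\frac1T\sup_{x\ \mathrm{admissible}}W(x).$$

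**Theorem 1.** *Under (P1) and (P2), $C=V+O(\log L)$. If $\Delta>0$, the error is $O(\log(1+\min(S,L)))$.*

Sections 3 and 4 prove the two directions. In all proofs we choose the unit of time so that $\lambda=1$. Thus $N\le T$ and $t_s=e^{-L}$.

We need a few elementary facts. With $y=|u|/t_s$, the autocorrelation of the EPSP is $R(u)=\langle h,h_u\rangle=(1+y)e^{-y}$, and direct calculation gives

$$R(u),\ \ t_s^2|R''(u)|,\ \ \|h\mathbf 1_{[|u|,\infty)}\|\ \le\ 2e^{-y/2},\qquad 1-R(u)\ge\tfrac16\min(y^2,1).\tag{1}$$

Next let $X\sim N(y/2,y)$ have density $f$. Then $2\varphi'(y)=\Pr(X<L)-f(L)$. This is nonnegative, because $f(L-s)\ge f(L)e^{-s/2}$ for $0\le s\le2L$. Also $L-\varphi(y)\le\mathbb Ee^{(L-X)/2}=e^{L/2-y/8}$. So $\varphi$ increases from $\varphi(0)=0$, and

$$0\le\min(y/2,L)-\varphi(y)\le\sqrt y,\qquad\varphi(y)\ge L-1\ \text{ for }y\ge4L.\tag{2}$$

Finally,

$$0\le g(K+1)-g(K)=O(L^2),\qquad g(K)=\Lambda\mathbf 1_{K\ge1}+O(K)\ \text{ if }S\ge L^4.\tag{3}$$

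The first estimate follows from $1+S(B+a)^2\le2(1+SB^2)(1+Sa^2)$. For the second, a quantum has bounded density, so $\Pr(B<s)=O(s)$ when $K\ge1$. Combine this with (2) and with $\log B\le\frac12\log(S^{-1}+B^2)\le B$.

Suppose that a spike from rest releases with positive probability. Widely spaced spikes and (P2) then show that $V$ is at least of order $\min(S,L)$. Hence Theorem 1 gives $C/V\to1$ as $L\to\infty$ whenever $S/\log L\to\infty$. If $\Delta>0$, it suffices that $S\to\infty$.

## 3 Signal Estimation: The Upper Bound

By Fano's inequality it suffices to bound the information $I$ between the message and $v$. We do this by describing an estimate $\hat F$ of the noiseless voltage. The list $a_1,a_2,\dots$ is independent of the message, so we may give it to the receiver as side information, along with any other independent randomness.

**Lemma 1.** *Let $D$ be a random description from a countable set, with costs satisfying $\sum_De^{-\ell(D)}\le1$. It may depend on everything, including the noise. Let $\hat F\in L^2$ be determined by $D$ and the side information. Then*

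$$I\le\mathbb E\left[\ell(D)+\tfrac12\|F-\hat F\|^2+\langle F-\hat F,\xi\rangle\right].$$

*Proof.* Condition on the side information. Let $P_G$ be the law of $G+\xi$, and let $Q=\sum_De^{-\ell(D)}P_{\hat F(D)}$. Data processing and the nonnegativity of relative entropy give $I\le\mathbb E\log(dP_F/dQ)(v)$. At each sample point, bound the density of $Q$ below by the single term chosen. Then use $\log(dP_F/dP_G)(v)=\frac12\|F-G\|^2+\langle F-G,\xi\rangle$. ∎

A list of $O(T)$ nonnegative integers with sum $O(T)$ costs $O(T)$ in unary. So do the counts $K_i$, any subset of the spikes, and any partition of the spikes into consecutive groups. Every description below includes the counts, and hence determines the $A_i$. Only the spike times are expensive.

**Lemma 2.** *Let $\delta\le t_s\le b$, and divide time into cells of length $b$. In a cell with $m$ spikes, round each $t_i$ to some $\hat t_i$ within $\delta/m$. Put $e_i=\sqrt SA_i(h_{t_i}-h_{\hat t_i})$. Then*

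$$\mathbb E\sum_{i,i'}|\langle e_i,e_{i'}\rangle|=O(TS\delta^2/t_s^2).$$

*Given the cell and $m$, any $r$ specified spikes in it can be located to this precision at cost $r\log(b/\delta)+3m$.*

*Proof.* The inner product is $SA_iA_{i'}$ times a mixed second difference of $R$. For spikes in cells $j,j'$ holding $m,m'$ spikes, (1) bounds it by

$$O\left(\frac{S\delta^2}{t_s^2}\,\frac{A_iA_{i'}}{mm'}\,e^{-|j-j'|/2}\right).$$

Given the train, $\mathbb EA_iA_{i'}=O(1)$. At most $T$ cells are occupied, so summation proves the first claim.

For the second, use a grid of $m\lceil b/\delta\rceil$ points. The order of the spikes is known, so only a multiset of size $r$ must be named. There are at most $(3emb/\delta r)^r$ of these, and $r\log(3em/r)\le3m$. ∎

**High SNR: $S\ge L^4$.** Take $b=1$ and $\delta=t_s/\sqrt S=e^{-\Lambda}$. Describe the occupation numbers of the cells, the partition into bursts, and the rounded time of each burst that released. This description is independent of the noise, so the last term in Lemma 1 has mean zero. Lemma 2 and (3) give

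$$I\le\Lambda\,\mathbb E\,\#\{j:\bar K_j\ge1\}+O(T)\le\sup_xW(x)+O(T).\tag{4}$$

**Moderate SNR: $S<L^4$.** Here weak EPSPs are cheaper to leave undescribed. Take $b=L^3t_s$ and $\delta=t_s/L^3$. Give the cells a uniformly random offset, known to the receiver. Let $B_j$ be the total amplitude in cell $j$ and $F_j$ its contribution to $F$. Put

$$Y_j=\tfrac12\|F_j\|^2+\langle F_j,\xi\rangle.$$

Call the cell *loud* if $Y_j>L$ or $SB_j^2>4L$, and *quiet* otherwise. Loud cells are occupied.

We describe the grouping of the spikes by cells, which groups are loud, the positions of the loud cells, and the rounded times in them. Code the gaps between loud cells by a geometric law of ratio $e^{-b}$. This costs $\log(1/b)\le L$ per loud cell, plus $O(T)$ in total. If the loud cells hold $N_*$ spikes, their times cost a further $6N_*\log L+O(T)$.

Let $\hat F$ be the sum of the rounded loud pulses. Then $F-\hat F=F_q+F_e$, where $F_q$ is the sum of the quiet $F_j$ and $F_e$ is the sum of the loud $e_i$.

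Consider first the overlaps between quiet cells. Suppose spike $i$ lies at distance $\zeta_i$ from the nearest cell boundary. Quiet cells have $\sqrt SB_j\le2\sqrt L$. So by (1), the overlap of its pulse with all other quiet cells is $O(\sqrt{SL}\,A_ie^{-\zeta_i/2t_s})$. The random offset gives $\mathbb Ee^{-\zeta_i/2t_s}\le4L^{-3}$, while $\sqrt{SL}\le L^{5/2}$. The overlaps therefore have total mean $O(T)$, and in particular $\mathbb E\|F_q\|^2=O(LT)$.

Lemma 2 gives $\mathbb E\|F_e\|^2=O(T/L^2)$, so $\mathbb E\langle F_q,F_e\rangle=O(T)$ by Cauchy–Schwarz. Also $\mathbb E\langle F_e,\xi\rangle\le\mathbb E\sum_i|\langle e_i,\xi\rangle|=O(T)$. Lemma 1 now yields

$$I\le\mathbb E\Big[\sum_{\rm loud}L+\sum_{\rm quiet}Y_j\Big]+6\,\mathbb EN_*\log L+O(T).$$

Condition on everything but the noise. A cell with $SB_j^2\le4L$ contributes $\min(Y_j,L)$, whose mean is $\varphi(\|F_j\|^2)\le\varphi(SB_j^2)$. Any other cell contributes $L\le\varphi(SB_j^2)+1$.

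Now move each spike to the first spike of its cell. This gives an admissible train $x'$, which equals $x$ if $\Delta>0$. The intervals change by at most $2bT$ in total. By (P1) and $0\le\varphi\le L$, given $x$ and the offset,

$$\mathbb E\sum_j\varphi(SB_j^2)\le W(x')+2\kappa bLT.$$

Hence $I\le\sup_xW(x)+6\,\mathbb EN_*\log L+O(T)$. Since $N_*\le T$, we get $C\le V+O(\log L)$.

If $\Delta>0$ and $S\le\sqrt L$, each cell holds at most one spike and is loud with probability $O(S/L)$, by Markov's inequality. The error is then $O(1)$. If $S>\sqrt L$, the two error terms in Theorem 1 have the same order. This proves the upper bound.

## 4 Signal Detection: The Lower Bound

The receiver uses a bank of matched filters for each burst. We begin with one isolated EPSP at an unknown position in a window.

**Lemma 3.** *Let $L^{-2}\le w\le1$. There are a finite grid $\mathcal U\subset[0,w]$ and a score $\sigma(u,v)=O(L^2)$ such that, for every $v$, the average of $e^{\sigma(u,v)}$ over $u\in\mathcal U$ is at most 1. If $v=\sqrt SBh_u+\xi$, with $u\in\mathcal U$ and $B$ a sum of $K$ quanta, then $\mathbb E\sigma(u,v)\ge\gamma(K)$, where*

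$$\gamma(K)=\begin{cases}(\Lambda+\log w)\mathbf 1_{K\ge1}-O(1),&S\ge L^4,\\ g(K)-O(K+\log(1+S)),&S<L^4.\end{cases}$$

*Proof.* Write $r_u=\langle v,h_u\rangle$ and $M=|\mathcal U|$. We construct weights $\chi(u)>0$ with average at most 1, and set $\sigma=\log\frac{1+\chi}2$. Then $-\log2\le\sigma\le\log M$ and $\sigma\ge\log\chi-\log2$.

*High SNR.* Use the spacing $\delta=e^{-\Lambda}$, so that $\Lambda+\log w\le\log M\le\Lambda+1$. Let $\hat u$ maximize the filter output, and put

$$\chi(u)=\frac M{3(1+\nu)^2},\qquad\nu=|u-\hat u|/\delta.$$

These weights have average at most 1. It remains to show that $\mathbb E\log(1+\nu)=O(1)$ at the true $u$ when $K\ge1$.

Given $B$, a grid point $m$ steps away beats the true one with probability at most $\exp(-B^2\min(m^2,S)/24)$, by (1). Thus $\mathbb E[\nu\mathbf 1_{\nu\le\sqrt S}\mid B]=O(1+B^{-2})$. By Jensen's inequality, these errors contribute $O(1)$.

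Larger errors contribute at most $\log M\cdot\min(1,Me^{-B^2S/24})$. This is at most 1 unless $B^2<48(\log M)/S$, an event of probability $O(\sqrt{\Lambda/S})$. Since $\Lambda\le2S^{1/4}$, their contribution is also $O(1)$.

*Moderate SNR.* Use the spacing $L^3t_s$, so that $L-5\log L\le\log M\le L$. Put

$$y_u=\min\left(\frac{e^{r_u^2/2}}{1+r_u^2},\,M\right),\qquad\chi(u)=y_u/\bar y,$$

where $\bar y$ is the average over the grid. Given $B$, the filter output at a wrong position is $N(\mu,1)$ with $0\le\mu\le2\sqrt SBe^{-L^3/2}$. The corresponding $y$ has mean at most $\sqrt{\pi/2}+M\mu\le2+B$. The true position adds at most 1 to $\bar y$. Hence $\mathbb E\log\bar y\le\log(3+K)$.

At the true position the output is $r=\sqrt SB+Z$, and

$$\log y_u\ge\min(r^2/2,\log M)-\log(1+r^2)\ge\min(r^2/2,L)-6\log(1+r^2).$$

The second step holds because the two minima differ only when $r^2>L$, and then by at most $5\log L$. To finish, use $r^2/2\ge SB^2/2+\sqrt SBZ$. Both $\mathbb E\log(1+r^2)$ and $\mathbb E\log(1+SB^2)$ are at most $\log(2+2SK^2)$. ∎

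A *jittered block* of duration $T$ consists of bursts of fixed sizes at times $s_j+U_j$, where the $U_j$ are independent and uniform on $\mathcal U$. We require the windows $[s_j,s_j+2w)$ to be disjoint subsets of $[0,T]$, and the train to be admissible for all values of the $U_j$.

**Lemma 4.** *For any sequence of jittered blocks with $T\to\infty$,*

$$C\ge\limsup\frac1T\,\mathbb E\sum_j\gamma(\bar K_j)-O(1).$$

*Proof.* Form each codeword from $m$ independent copies of the block, separated by pauses of length $\sqrt T$. For each window, the decoder keeps $v$ inside it, substitutes fresh white noise outside it, and shifts the window to the origin. It then evaluates $\sigma$ at the jitter of a candidate codeword. The sum over the windows is the candidate's score.

By Lemma 3 and Markov's inequality, an independent wrong codeword scores more than $\Gamma$ with probability at most $e^{-\Gamma}$. So a threshold decoder distinguishes $e^{\Gamma-\sqrt m}$ messages as $m\to\infty$, provided that the true codeword scores more than $\Gamma$ with probability tending to 1.

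Consider one block sent from rest, and condition on its times and amplitudes. By (1), the signal used for window $j$ differs from an isolated pulse by a function of norm at most

$$2\sqrt S\sum_{j'\le j}B_{j'}\,e^{-w\max(1,\,j-j')/2t_s},$$

where $B_{j'}$ is the amplitude of burst $j'$. This norm bounds the total variation distance between the two Gaussian laws. The resulting loss of mean score is $O(TL^2\sqrt Se^{-w/2t_s})=O(T)$. Thus the block has mean score at least $\mathbb E\sum\gamma(\bar K_j)-O(T)$.

Within a codeword, condition on everything in the earlier blocks. A block score is $O(TL^2)$. By (P2), its conditional mean differs from its mean from rest by $O(TL^2)(\varepsilon(\sqrt T)+\eta)$, where $\eta$ is the norm of the tails left by earlier blocks.

With probability tending to 1 as $m\to\infty$, the total amplitude of the codeword is at most $2nmT$. On that event, (1) shows that the average of $\eta$ over the blocks is $O(\sqrt S\,Te^{-\sqrt T/2t_s})$. The loss is therefore $o(T)$ per block. By Azuma's inequality, the total score is within $o(m)$ of the sum of its conditional means, in probability. Let $m\to\infty$ and then $T\to\infty$. ∎

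To finish the proof of Theorem 1, take an admissible $x$ on $[0,T]$ and let $w=L^{-2}$. Delay burst $j$ by $2jw+U_j$. This gives a jittered block of duration $(1+4w)T$, in which each interval between bursts has grown by between $w$ and $3w$. By (P1) and (3),

$$\mathbb E\sum_jg(\bar K_j)\ge W(x)-O(L^2wT)=W(x)-O(T).$$

In both SNR ranges, $\gamma(K)\ge g(K)-O(K+\log(1+\min(S,L)))$. Since $V=O(L^2)$, the longer duration costs only $O(1)$ in rate. Lemma 4 gives the lower bound. ∎

## 5 Depression, Facilitation and Redundancy

The trains that drive a dynamic synapse best have been sought numerically (Natschläger and Maass, 2001). Regular trains have also been found to release more vesicles under depression than irregular ones (Reich and Rosenbaum, 2013). When only one form of plasticity is present, the optimization can be done exactly.

Let $G(k,\theta)$ be the steady-state mean of $g(\bar K_j)$ when bursts of $k$ spikes arrive with period $\theta$. If $\Delta=0$, all pairs with $k\ge1$ and $\theta>0$ are *allowed*. If $\Delta>0$, the allowed pairs have $k=1$ and $\theta\ge\Delta$. For depression with time constant $\tau$, for example,

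$$G(k,\theta)=\mathbb E\,g\big(\mathrm{Bin}(n,\pi_k(\theta))\big),\qquad\pi_k(\theta)=\frac{(1-q^k)(1-e^{-\theta/\tau})}{1-q^ke^{-\theta/\tau}}.$$

**Theorem 2.** *Consider the Tsodyks–Markram synapse with depression alone or facilitation alone. Then $V$ is the value at $\lambda$ of the least concave nondecreasing function on $[0,\infty)$ lying above the origin and all allowed points $(k/\theta,\,G(k,\theta)/\theta)$. For the static synapse, $V=\lambda\sup_k\mathbb Eg(\mathrm{Bin}(nk,p))/k$, where $k=1$ if $\Delta>0$.*

*Proof.* Just before burst $j$, let $z_j$ be the probability that a site is empty (depression) or the facilitation variable. In both cases the law of $\bar K_j$ depends only on $z_j$ and the burst size $k_j$. Writing $d_j$ for the interval to the next burst,

$$z_{j+1}=J_je^{-d_j/\tau},\qquad J_j=1-q^{k_j}(1-z_j)\in[p,1].$$

For $j\ge2$ define $\theta_j=\tau\log(J_j/z_j)$. This is the period for which $z_j$ would be the steady state. So burst $j$ contributes exactly $G(k_j,\theta_j)$ to $W(x)$, however irregular the train is. If $\Delta>0$, induction shows that $z_j$ never exceeds the steady state for period $\Delta$, and hence $\theta_j\ge\Delta$.

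The recursion can be rewritten as

$$d_j=\theta_{j+1}+\tau\log J_j-\tau\log J_{j+1}.\tag{5}$$

This telescopes to $\sum_{j\ge2}\theta_j=\sum_jd_j+O(1)\le T+O(1)$.

Suppose $\alpha,\beta\ge0$ satisfy $G(k,\theta)\le\alpha k+\beta\theta$ for all allowed pairs. The first burst contributes $o(T)$, since $g$ grows logarithmically. Hence $W(x)\le(\alpha+\beta)T+o(T)$. Taking the infimum over these lines bounds $V$ by the envelope. Conversely, time sharing among periodic trains and silence approaches the envelope, because the transients in $z_j$ decay geometrically.

In the static case the mean contribution of a burst depends only on its size, which gives the last formula. ∎

Two cases with $\Delta>0$ are especially simple. Under facilitation, $G(1,\theta)$ decreases in $\theta$, so $V=\lambda G(1,\Delta)$. This is attained by long runs at the maximal rate, in keeping with Lisman's (1997) proposal that rapid clusters of spikes make unreliable synapses reliable. Under depression with $n=1$, the function $G(1,\theta)=g(1)\pi_1(\theta)$ is concave and increasing from 0. So $V=\lambda G(1,1/\lambda)$, which is attained by regular firing.

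A perfectly regular train carries no message, however, and any jitter reduces release. The next theorem resolves this conflict. Write $\omega(y)=\min(y^2,|y|)$.

**Theorem 3.** *For depression alone, with $\Delta>0$ and $S\ge L^4$,*

$$C=\rho\left(\Lambda-\tfrac12\log\Lambda\right)+O(1),\qquad\rho=\lambda\left[1-\left(1-\frac{p(1-e^{-1/\lambda\tau})}{1-qe^{-1/\lambda\tau}}\right)^{n}\right].$$

*For codes with vanishing error and rate at least $C-c_0$, where $c_0\ge0$, the codebook average of $T^{-1}\sum_i\omega(\lambda d_i-1)$ is $O((1+c_0)/\Lambda)$ as $T\to\infty$.*

*Proof.* Spike $i\ge2$ releases with probability $H(\theta_i)$, where $H=1-(1-\pi_1)^n$ and $H(1)=\rho$. We have

$$\pi_1'(\theta)=\frac{p^2e^{-\theta/\tau}}{\tau(1-qe^{-\theta/\tau})^2}.$$

Thus $H(0)=0$, $H'>0$ and $H''<0$. The tangent at 1 therefore gives

$$H(\theta)\le\alpha+\beta\theta-c\,\omega(\theta-1),\qquad\alpha,\beta\ge0,\quad\alpha+\beta=\rho,\quad c>0.$$

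Put $y_i=|\theta_i-1|$ for $i\ge2$, and $y_1=\tau\log(1/p)$. Let $N_r$ be the number of spikes that release. By (5), every codeword satisfies

$$\mathbb EN_r\le\rho T-c\sum_i\omega(y_i)+O(1),\qquad|d_i-1|\le(y_i+y_{i+1})/p.\tag{6}$$

For the second inequality, note that $\tau\log J_i=\tau\log\big(p/(1-qe^{-\theta_i/\tau})\big)$ is $(q/p)$-Lipschitz in $\theta_i$.

*Upper bound.* Round the release times down to multiples of $\delta=e^{-\Lambda}$. Lemma 2 with $b=t_s$ gives a mean residual energy $O(T)$. The first release time costs $o(T)$ to describe. For successive releasing spikes $i<i'$, code their rounded separation $m\delta$ with probability

$$\frac{\delta\sqrt\Lambda}{3}\left(1+\sqrt\Lambda\,|m\delta-(i'-i)|\right)^{-2}.$$

Comparison with an integral shows that these probabilities sum to at most 1. Moreover, $|m\delta-(i'-i)|\le\delta+\sum_{l=i}^{i'-1}|d_l-1|$.

Put $\Lambda'=\Lambda-\frac12\log\Lambda\ge\Lambda/2$. Lemma 1, the subadditivity of $\log(1+s)$ and (6) give

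$$\begin{aligned}I&\le\Lambda'\,\mathbb EN_r+2\,\mathbb E\sum_i\log(1+\sqrt\Lambda|d_i-1|)+O(T)+o(T)\\&\le\rho\Lambda'T+\mathbb E\sum_i\left[4\log(1+\sqrt\Lambda\,y_i/p)-\tfrac c2\Lambda\,\omega(y_i)\right]+O(T)+o(T).\end{aligned}$$

Since $\Lambda\omega(y)\ge\omega(\sqrt\Lambda\,y)$, each bracket is at most $O(1)-\frac c4\Lambda\omega(y_i)$. Therefore

$$I\le\rho\Lambda'T-\tfrac c4\Lambda\,\mathbb E\sum_i\omega(y_i)+O(T)+o(T).\tag{7}$$

*Lower bound.* Take $T$ to be an integer. Use the jittered block with single spikes at $i-1+U_i$ for $1\le i\le T$, with $w=\Lambda^{-1/2}$. Since $|d_i-1|\le w$ and the recursion for $z_i$ contracts, $\theta_i=1+O(w+q^i)$. By (5), $\sum_{i\ge2}(\theta_i-1)=O(1)$. The first-order terms in the expansion of $H$ about 1 therefore cancel, and

$$\mathbb EN_r\ge\rho T-O(T/\Lambda)-O(1).$$

Lemmas 3 and 4, with $\Lambda+\log w=\Lambda'$, give $C\ge\rho\Lambda'-O(1)$.

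The last assertion follows from (7) and Fano's inequality, because (6) implies $\omega(d_i-1)=O(\omega(y_i)+\omega(y_{i+1}))$. ∎

In this setting (3), (6) and the regular train give $V=\rho\Lambda+O(1)$. So the order $\log L$ of the error in Theorem 1 cannot be improved. The extra term is caused by depression. For a static synapse under the same conditions, (4) and the same block with $w=(1-\Delta)/2$ give $C=\lambda(1-q^n)\Lambda+O(1)$.

We return finally to redundancy. Take $n$ static sites with $\Delta>0$, and let $A$ be the response to one spike. Let $N_{syn}=(1+CV_a^2)/p$ be the shot-noise factor of Manwani and Koch, so that $\mathbb EA^2=p^2n(n-1+N_{syn})$. As $L\to\infty$ with $n$ fixed, Theorems 1 and 2, (2) and dominated convergence give

$$C\sim\begin{cases}\frac12\lambda Sp^2\,n(n-1+N_{syn}),&1\ll S\ll L,\\ \lambda L\,\mathbb E\min(sA^2,1),&S/2L\to s\in(0,\infty),\\ \lambda\Lambda(1-q^n),&S\gg L.\end{cases}$$

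The gain from redundancy is thus quadratic when quanta are weak, and it saturates when they are strong. In the first regime, greater quantal variability *raises* the capacity, although it lowers the linear-estimation bound.

The gain is linear if $\Delta=0$ and $S$ is fixed. Indeed $g(K)\le K\sqrt{SL/2}+K\sqrt S$, and by the law of large numbers, bursts of about $\sqrt{2L/S}/np$ spikes attain this bound to first order. Hence $C\sim\lambda np\sqrt{SL/2}$, a continuous-time counterpart of the result of Li (2023).

## 6 Conclusions

In the limit of a brief EPSP, plasticity enters the capacity of a synapse, up to $O(\log L)$, only through the distribution of the vesicle count at each burst. Correlations between releases affect only the error term. This reduces a channel with hidden state to a choice of firing pattern, and for a single form of plasticity that choice reduces to steady-state response curves.

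The results are asymptotic, and we have not computed the constants. At 10 Hz with $t_s=0.5$ msec, $L$ is about 5.3, so the error terms need not be small at physiological values. At bounded SNR they can be as large as the capacity itself. When depression and facilitation act together, Theorem 1 still applies, but we have no closed form for $V$. Spontaneous release and colored noise are not treated.
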